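\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RGTA}{\texttt{RGTA}}
\allowdisplaybreaks

\title{Tight Computation and Communication Complexity\\ of Randomized Gradient Tracking}
\author{Claude}
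\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient tracking methods for decentralized optimization can save communication by exchanging information only at random iterations. We determine the size of this saving in the randomized framework (\RGTA) of Berahas, Bollapragada and Gupta. The algorithm is unchanged, and only the global objective is assumed to be strongly convex. Let $\kappa$ be the condition number and $\gamma$ the spectral gap of the network. If the local functions are convex, a suitable choice of communication matrices needs $O(\kappa)$ computation steps and $O((\kappa/\gamma)^{2/3}+\sqrt{\kappa}/\gamma)$ expected communication steps per digit of accuracy. The existing theory gives no communication bound of smaller order than $\kappa$. For nonconvex local functions, our bound grows with the negative curvature and reaches $O(\kappa/\gamma)$ in the worst case. We prove matching mean-square lower bounds. Finally, we show that the gain is due to randomization: with periodic communication, the same methods need $\Omega(\kappa/\log\kappa)$ communication steps, however they are tuned.
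\end{abstract}

\section{Introduction}\label{sec.intro}

In decentralized optimization, the nodes of a connected network minimize the average of $n$ functions, each of which is known to a single node. An algorithm spends two resources. In a computation step, every node evaluates a local gradient. In a communication step, neighbors exchange vectors. Which resource is scarce depends on the application, so it is useful to control their ratio.

The randomized gradient tracking framework (\RGTA) of Berahas, Bollapragada and Gupta \cite{BBG} does this with a coin. Each iteration takes one computation step and, with probability $p$, also $n_c$ communication steps. Their main theorem gives linear convergence in expectation when the local gradients are $L$-Lipschitz and the global objective is $\mu$-strongly convex. However, its step size shrinks in proportion to $p$, so skipped communication is paid for by additional iterations. Write $\kappa=L/\mu$ and let $\gamma$ be the spectral gap. For the three methods studied in \cite{BBG} and $p\le 1/2$, the resulting communication bound has order at least $\kappa^{3/2}/\gamma$. For $p>1/2$, it has order at least $\kappa$.

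In this paper we show that the step size need not shrink with $p$. If the tracking variable is mixed with suitably damped weights, \RGTA{} keeps the computation complexity of centralized gradient descent while skipping most communication. We identify the best order of $p$ and the resulting complexity.

\subsection{Literature Review}

\RGTA{} contains the gradient tracking methods DIGing \cite{NOS}, NEXT \cite{NEXT} and Aug-DGM \cite{AugDGM}. It randomizes the periodic framework of \cite{BBGdet} and was recently extended to stochastic gradients \cite{BBW}. When communication occurs at every iteration, Koloskova, Lin and Stich \cite{KLS} obtained step sizes that are linear in the spectral gap, with a separate factor for negative eigenvalues. Primal--dual arguments give network-independent step sizes for strongly convex local functions \cite{ARYS}.

For gradient tracking with local updates, the analyses in \cite{LUGT,KGT} divide the step size by the number of local updates. Wu, Li and Sun \cite{WLS} obtain savings when the local functions are similar. Wang and Wang \cite{WW} study periodic DIGing by performance estimation and find no gain beyond two local updates.

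Faster rates are known for other algorithms. Scaffnew \cite{ProxSkip} updates its control variable from the disagreement of the iterates. If every local function is $\mu$-strongly convex and $\kappa\gamma\ge1$, it needs $O(\sqrt{\kappa/\gamma})$ communication steps per digit. This mechanism is extended to adapt-then-combine methods in \cite{FlexATC}. For convex or nonconvex local functions, the analysis of Scaffnew in \cite{GAYCC} again uses a step size proportional to $p$. Mudag \cite{Mudag} combines Nesterov momentum with accelerated gossip and needs $O(\sqrt{\kappa/\gamma}\,\log\kappa)$ steps under the assumption of \cite{BBG}. Our bounds do not improve on these two rates. They concern the tracking recursion itself, for which we know of no earlier communication bound that is sublinear in $\kappa$ without a similarity assumption. Unlike the guarantee in \cite{ProxSkip}, they do not require the local functions to be strongly convex, or even convex.

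\subsection{Contributions}

Let $\ell\in[0,L]$ bound the negative curvature of the local functions, and define
\begin{equation}\label{eq.omega}
\rho=\ell+\mu,\qquad \omega=\frac{\rho}{L\gamma^2}.
\end{equation}
The value $\ell=L$ is exactly the setting of \cite{BBG}, and $\ell=0$ means that the local functions are convex.
\begin{enumerate}
\item We prove mean-square linear convergence under two step size conditions (Theorem~\ref{th.main}). The first covers the whole framework and removes the dependence on $\kappa$ from the step size of \cite{BBG}. The second covers methods that do not mix the gradient difference, and allows a step size of order $1/L$ even when $p$ is small.
\item We deduce that $O(\kappa)$ computation steps and $O(\kappa(\omega^{1/3}+\omega^{1/2}))$ expected communication steps per digit suffice (Corollary~\ref{col.complexity}). For $\ell=0$, the latter bound is $O((\kappa/\gamma)^{2/3}+\sqrt\kappa/\gamma)$.
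\item We show that both bounds are tight in $\kappa$, $\gamma$ and $\ell$ for this family of methods. For $\ell=L$, they remain tight when the gradient difference is mixed (Theorem~\ref{th.lower}).
\item We show that the periodic counterpart of this family needs $\Omega(\kappa/\log\kappa)$ communication steps on every network (Theorem~\ref{th.periodic}). Randomization therefore gives a polynomial improvement.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec.methods} sets the notation and recalls the algorithm. Section~\ref{sec.theory} proves the convergence theorem and the complexity bounds. The lower bounds are in Section~\ref{sec.lower}, and Section~\ref{sec.conc} lists what remains open.

\section{Problem Formulation and Algorithm}\label{sec.methods}

This section introduces the problem, the framework of \cite{BBG}, and the choice of communication matrices that leads to our best bounds.

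\subsection{Decentralized Optimization Problem}

The problem is
\[
\min_{x\in\R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
where node $i$ holds $f_i$ and $n\ge2$. A \emph{communication matrix} is a symmetric, doubly stochastic $n\times n$ matrix with positive diagonal whose off-diagonal entries vanish outside the edges of the network. A \emph{mixing matrix} $\W$ is a communication matrix that is positive on every edge. Its spectral gap is $\gamma=1-\|\W-J_n\|_2$, where $J_n=\frac1n1_n1_n^T$.

We stack local vectors as $x=(x_1,\dots,x_n)\in\R^{nd}$ and write $\nabla\mathbf f(x)=(\nabla f_1(x_1),\dots,\nabla f_n(x_n))$. On $\R^{nd}$ we use the normalized inner product $\ip uv=\frac1n\sum_iu_i^Tv_i$ and its norm. Let $\mathcal C$ be the subspace of vectors with equal blocks, which we identify with $\R^d$. The projections of $u$ onto $\mathcal C$ and $\mathcal C^\perp$ are denoted by $\bar u$ and $\tilde u$.

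\subsection{The Randomized Gradient Tracking Framework}

Fix communication matrices $\W_1,\dots,\W_4$, a step size $\alpha>0$, an integer $n_c\ge1$ and a probability $p\in(0,1]$. Let $\Z_j=\W_j\otimes I_d$ and $P_j=I-\Z_j^{n_c}$. Starting from $x_0\in\R^{nd}$ and $y_0=\nabla\mathbf f(x_0)$, \RGTA{} draws independent coins $\theta_k\sim\mathrm{Bernoulli}(p)$ and sets
\begin{equation}\label{eq.alg}
\begin{aligned}
x_{k+1}&=(I-\theta_kP_1)x_k-\alpha(I-\theta_kP_2)y_k,\\
y_{k+1}&=(I-\theta_kP_3)y_k+(I-\theta_kP_4)\big(\nabla\mathbf f(x_{k+1})-\nabla\mathbf f(x_k)\big).
\end{aligned}
\end{equation}
An iteration costs one computation step and $pn_c$ expected communication steps. Table~\ref{tab.methods} lists the three instances studied in \cite{BBG} and a damped instance of the same framework.

\begin{table}[ht]
\centering
\caption{Instances of \RGTA. Here $\W$ is a mixing matrix and $\nu\in(0,1]$.}\label{tab.methods}
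\begin{tabular}{lcccc}
\toprule
Method&$\W_1$&$\W_2$&$\W_3$&$\W_4$\\
\midrule
\texttt{RGTA-1}&$\W$&$I_n$&$\W$&$I_n$\\
\texttt{RGTA-2}&$\W$&$\W$&$\W$&$I_n$\\
\texttt{RGTA-3}&$\W$&$\W$&$\W$&$\W$\\
Damped \RGTA&$\W$&$I_n$ or $\W$&$(1-\nu)I_n+\nu\W$&$I_n$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The following informal observations motivate the damped instance.
\begin{itemize}
\item \textbf{Randomization:} If $\W_4=I_n$, the correction $y_k-\nabla\mathbf f(x_k)$ changes only at communication iterations, and then by $-P_3y_k$. Local updates quickly shrink $y_k$ in directions of high curvature, so a periodic schedule learns almost nothing in these directions. An independent coin sees the time average of $y_k$ in expectation, as Poisson arrivals do in a queue \cite{Wolff}.
\item \textbf{Damping:} This sample has a large variance. The factor $\nu$ multiplies its mean by $\nu$ and its variance by $\nu^2$. We will see that $\nu=p$ is the right balance.
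\end{itemize}
\end{remark}

\section{Convergence Analysis}\label{sec.theory}

We now prove linear convergence of \eqref{eq.alg}. The first lemma uses the properties of the objective, and the next two control the effect of the network. We work under the following assumption.

\begin{assumption}\label{as.main}
The function $f$ is $\mu$-strongly convex, with minimizer $x^*$. For every $i$, the gradient $\nabla f_i$ is $L$-Lipschitz and $f_i+\frac\ell2\|\cdot\|_2^2$ is convex, where $\ell\in[0,L]$.
\end{assumption}

The last requirement holds automatically for $\ell=L$. We measure progress by
\[
\cE_k=\E\big[\|x_k-x^*\|^2+L^{-2}\|\tilde y_k\|^2\big].
\]
By Jensen's inequality, this controls the expected optimization and consensus errors used in \cite{BBG}. Define
\[
\gamma_j=1-\|\W_j^{n_c}-J_n\|_2,\qquad
\chi=\min\big\{1,\ 1+\lambda_{\min}(\W_1^{n_c}),\ 1+\lambda_{\min}(\W_3^{n_c})\big\}.
\]
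As in \cite{BBG}, we require $\gamma_1,\gamma_3>0$. Note that $\chi\ge\min\{\gamma_1,\gamma_3\}$, and that $\chi=1$ if $n_c$ is even or the matrices are positive semidefinite. For a sufficiently small absolute constant $c\in(0,10^{-5}]$, we consider two conditions.
\begin{itemize}
\item[(A)] The four communication matrices are arbitrary, and $\alpha\le c\,p\chi\min\{\gamma_1,\gamma_3\}/L$.
\item[(B)] We have $\W_4=I_n$ and $\W_2\in\{I_n,\W_1\}$. The matrices $P_1$ and $P_3$ commute, $P_1\preceq I$, and $P_3\preceq\nu P_1$ for some $\nu\in(0,1]$. Moreover,
\begin{equation}\label{eq.B}
\alpha\le c\min\left\{\frac1L,\ \frac p{\nu L},\ p\sqrt{\frac{\gamma_1\gamma_3}{L\rho}},\ \frac{p\gamma_3}{\rho}\right\}.
\end{equation}
\end{itemize}
Under (B), $\chi=1$ and $\gamma_3\le\gamma_1$.

\paragraph{Normalization.} Until the end of the proof of Theorem~\ref{th.main}, we scale and translate so that $L=1$ and $x^*=0$. Then $\alpha\le c$ and $\rho\le2$. Let
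\[
\Phi(x)=\frac1n\sum_{i=1}^n\big[f_i(x_i)-f_i(0)-\nabla f_i(0)^Tx_i\big],\qquad
g_k=\nabla\Phi(x_k)=\nabla\mathbf f(x_k)-\nabla\mathbf f(0).
\]
On $\mathcal C$, the function $\Phi=f-f(0)$ is convex and at least $\frac\mu2\|\cdot\|^2$. Averaging \eqref{eq.alg} gives $\bar y_k=\bar g_k$ and $\bar x_{k+1}=\bar x_k-\alpha\bar g_k$.

The letter $C$ denotes absolute constants that do not depend on $c$ and may change from line to line. The symbol $\cI$ denotes any term of the form $(\alpha\mu)^{-C}\cE_0$. Under either condition, the reciprocals of $c,\alpha,\mu,p,\gamma_1,\gamma_3,\chi$ are at most $(\alpha\mu)^{-1}$, so $\cI$ absorbs fixed powers of these quantities. We write $\E_k$ for the expectation given $\theta_0,\dots,\theta_{k-1}$.

\paragraph{Moving averages.} We compare each iterate with an exponential average of the past. This is a Zames--Falb multiplier argument \cite{ZF,LRP}; a similar average is used for weakly convex problems in \cite{ZL}. Here it appears only in the proof. Set
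\[
r=8\alpha\rho,\qquad \lambda=\frac{\mu}{8\rho},\qquad \sigma=\frac{\alpha\mu}8=\frac{r\lambda}8 .
\]
Both conditions imply $\sigma\le r\le\frac p4\min\{\gamma_1,\gamma_3\}$. Define probability measures on $\R^{nd}$ by $\pi_0=\delta_0$ and $\pi_{k+1}=(1-r)\pi_k+r\delta_{x_k}$, and let
\[
w_k=\int x\,d\pi_k,\qquad m_k=\int\nabla\Phi\,d\pi_k,\qquad h_k=g_k-m_k,\qquad e_k=\bar x_k-\bar w_k .
\]
Thus $w_0=m_0=0$, $w_{k+1}=(1-r)w_k+rx_k$ and $m_{k+1}=m_k+rh_k$.

\paragraph{Weighted sums.} Fix a horizon $N\ge1$ and put $q=(1-\sigma)^{-1}$. For a scalar random sequence $(a_k)$ with deterministic $a_0$, let
\[
\cS[a]=\sum_{k=0}^{N-1}q^{k+1}\E a_k,\qquad \cT[a]=\Big(1-\frac\sigma r\Big)\cS[a]+\frac{q^N}r\E a_N .
\]
Shifting the index gives
\begin{equation}\label{eq.tele}
\cS[a_{k+1}-a_k]=q^N\E a_N-a_0-\sigma\cS[a],\qquad r\cT[a]=a_0+\cS[a_{k+1}-(1-r)a_k].
\end{equation}
If $a\ge0$, then $\cS[a_k]$ and $\cS[a_{k+1}]$ are both at most $2\cT[a]$. We use the finite quantities
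\begin{gather*}
\sF=\cS[\Phi(\bar w)],\qquad \sH=\cS[\|h\|^2+\rho\|e\|^2],\qquad \sJ=\cS[\ip h{\tilde x}],\\
\sX=\cS[\|\tilde x\|^2],\qquad \sY=\cS[\|\tilde y\|^2],\qquad \sV=\cT[\|\tilde w\|^2].
\end{gather*}

In the first lemma, the consensus error $\sX$ carries the small weight $\rho$. Only the consensus error of the moving average, $\sV$, carries a weight of order $L=1$. This is what allows the nodes to drift far apart between communications.

\begin{lemma}\label{lem.opt}
Suppose Assumption~\ref{as.main} holds and $\alpha\le10^{-5}$. Then $\cS[\|\bar g\|^2]\le384\sH+\cI$, and
\[
\frac\lambda4\sF+\frac1{32}\sH\le\sJ+3\rho\sX+15\sV+\cI .
\]
\end{lemma}

\begin{proof}
We have $e_{k+1}=(1-r)e_k-\alpha\bar g_k$, and hence $re_k+\alpha\bar m_k=r(1-r)^k\bar x_0$. Therefore
\[
\bar g_k=\bar h_k-8\rho e_k+8\rho(1-r)^k\bar x_0 .
\]
The first claim follows by squaring and summing, since $\rho\le2$ and $\sigma\le r$. For the second claim, we bound $\cS[\Phi(x)-\ip m{\tilde x}]$ from both sides.

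\emph{Upper bound.} Let $z_k=(1-\lambda)\bar w_k$ and $U_k=(1-\lambda)\|e_k\|^2+\lambda\|\bar x_k\|^2$. Then
\[
\bar x_k-z_k=(1-\lambda)e_k+\lambda\bar x_k=e_k+\lambda\bar w_k .
\]
Expanding the squares gives
\[
U_{k+1}\le U_k-2\alpha\ip{\bar g_k}{\bar x_k-z_k}-2r(1-\lambda-r)\|e_k\|^2+2\alpha^2\|\bar g_k\|^2 .
\]
Here $1-\lambda-r\ge3/4$. Also,
\[
\frac\sigma{2\alpha}U_k\le\frac\mu8\big(\|e_k\|^2+\lambda\|\bar w_k\|^2\big)\le\rho\|e_k\|^2+\frac\lambda4\Phi(\bar w_k).
\]
Thus, by \eqref{eq.tele},
\begin{equation}\label{eq.avg}
\cS[\ip{\bar g}{\bar x-z}]\le-5\rho\cS[\|e\|^2]+\frac\lambda4\sF+384\alpha\sH+\cI .
\end{equation}
Since $\Phi+\frac\ell2\|\cdot\|^2$ is convex,
\[
\Phi(x_k)-\ip{m_k}{\tilde x_k}\le\Phi(z_k)+\ip{\bar g_k}{\bar x_k-z_k}+\ip{h_k}{\tilde x_k}+\frac\ell2\|x_k-z_k\|^2 .
\]
Convexity on $\mathcal C$ gives $\Phi(z_k)\le(1-\lambda)\Phi(\bar w_k)$. Because $\ell\lambda\le\mu/8$, the last term is at most $\rho\|\tilde x_k\|^2+\rho\|e_k\|^2+\frac\lambda4\Phi(\bar w_k)$. Together with \eqref{eq.avg}, this yields
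\begin{equation}\label{eq.upper}
\cS[\Phi(x)-\ip m{\tilde x}]\le\Big(1-\frac\lambda2\Big)\sF-4\rho\cS[\|e\|^2]+\sJ+\rho\sX+384\alpha\sH+\cI .
\end{equation}

\emph{Lower bound.} Let $B_k=\int\Phi\,d\pi_k-\ip{m_k}{\tilde w_k}$. Then $B_0=0$ and
\[
B_{k+1}=(1-r)B_k+r\big[\Phi(x_k)-\ip{m_k}{\tilde x_k}-\ip{h_k}{\tilde w_{k+1}}\big].
\]
By \eqref{eq.tele} and Young's inequality,
\begin{equation}\label{eq.TB}
\cS[\Phi(x)-\ip m{\tilde x}]=\cT[B]+\cS[\ip{h_k}{\tilde w_{k+1}}]\ge\cT[B]-\frac1{16}\cS[\|h\|^2]-8\sV .
\end{equation}
A convex function $\Psi$ with $2$-Lipschitz gradient satisfies
\[
\Psi(u)\ge\Psi(v)+\ip{\nabla\Psi(v)}{u-v}+\tfrac14\|\nabla\Psi(u)-\nabla\Psi(v)\|^2;
\]
see \cite[Theorem 2.1.5]{Nesterov}. Apply this to $\Psi=\Phi+\frac\ell2\|\cdot\|^2$, and use $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ and $\ell\le1$. This gives
\[
\Phi(u)\ge\Phi(v)+\ip{\nabla\Phi(v)}{u-v}+\tfrac18\|\nabla\Phi(u)-\nabla\Phi(v)\|^2-\ell\|u-v\|^2 .
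\]
Take $v=\bar w_k$ and integrate over $u$ with respect to $\pi_k$. Write $G_k=\int\|\nabla\Phi-m_k\|^2d\pi_k$ and $Q_k=\int\|x-w_k\|^2d\pi_k$ for the two variances. Then
\begin{align*}
B_k&\ge\Phi(\bar w_k)+\ip{\nabla\Phi(\bar w_k)-m_k}{\tilde w_k}+\tfrac18\|\nabla\Phi(\bar w_k)-m_k\|^2+\tfrac18G_k-\ell Q_k-\ell\|\tilde w_k\|^2\\
&\ge\Phi(\bar w_k)+\tfrac18G_k-\ell Q_k-3\|\tilde w_k\|^2 .
\end{align*}
We have $G_0=0$ and $G_{k+1}=(1-r)G_k+r(1-r)\|h_k\|^2$, so $\cT[G]=(1-r)\cS[\|h\|^2]$. In the same way,
\[
\cT[Q]=(1-r)\cS[\|x-w\|^2]\le\cS[\|e\|^2]+2\sX+4\sV .
\]
Since $\cT$ is linear and monotone, and $\sigma/r=\lambda/8$,
\[
\cT[B]\ge\Big(1-\frac\lambda8\Big)\sF+\frac{1-r}8\cS[\|h\|^2]-\rho\cS[\|e\|^2]-2\rho\sX-7\sV .
\]
Combining this with \eqref{eq.upper} and \eqref{eq.TB} gives
\[
\frac{3\lambda}8\sF+\Big(\frac1{16}-\frac r8-384\alpha\Big)\sH\le\sJ+3\rho\sX+15\sV+\cI .
\]
Finally, $r/8+384\alpha\le386\alpha\le1/32$.
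\end{proof}

Next, we bound the two consensus errors in terms of $\sH$.

\begin{lemma}\label{lem.cons}
Suppose Assumption~\ref{as.main} and either (A) or (B) hold. Then
\[
\gamma_1^2\sX+\chi^2\cS[\|P_1x\|^2]\le C\frac{\alpha^2}{p^2}\sY+\cI
\qquad\text{and}\qquad \sY\le\frac C{\chi^2}\sH+\cI .
\]
\end{lemma}

\begin{proof}
For $j\in\{1,3\}$, let $\Gamma_j$ be the restriction of $I-(\Z_j^{2n_c})^{1/2}$ to $\mathcal C^\perp$. It commutes with $P_j$. A comparison of eigenvalues gives $\Gamma_j\succeq\gamma_jI$ and $\|P_j\Gamma_j^{-1}\|\le2/\chi$. Consider a recursion
\[
u_{k+1}=(I-\theta_kP_j)u_k+a_k+\theta_kb_k
\]
in $\mathcal C^\perp$, where $a_k$ and $b_k$ are determined by $\theta_0,\dots,\theta_{k-1}$. We claim that
\begin{equation}\label{eq.filter}
\cS[\|\Gamma_ju\|^2]\le\frac4p\|u_0\|^2+12\,\cS\big[p^{-2}\|a\|^2+\|b\|^2\big].
\end{equation}
Take one coordinate in an orthonormal eigenbasis of $P_j$, and let $\tau\in[\gamma_j,1]$ be the corresponding eigenvalue of $\Gamma_j$. In this coordinate, $|u_{k+1}|\le(1-\theta_k\tau)|u_k|+\theta_k|b_k|+|a_k|$. By Young's inequality and convexity of the square,
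\begin{align*}
\E_ku_{k+1}^2&\le\Big(1+\frac{p\tau}2\Big)\Big((1-p\tau)u_k^2+\frac p\tau b_k^2\Big)+\Big(1+\frac2{p\tau}\Big)a_k^2\\
&\le\Big(1-\frac{p\tau}2\Big)u_k^2+\frac{3p}\tau\big(p^{-2}a_k^2+b_k^2\big).
\end{align*}
Apply \eqref{eq.tele} with $\sigma\le p\tau/4$, multiply by $4\tau/p$, and sum over the coordinates. This proves \eqref{eq.filter}.

The first assertion is \eqref{eq.filter} with $j=1$, $u_k=\tilde x_k$, $a_k=-\alpha\tilde y_k$ and $b_k=\alpha P_2\tilde y_k$. For the second, let
\[
v_k=\tilde y_k-\tilde h_k,\qquad \Delta_k=\nabla\Phi(\Z_1^{n_c}x_k-\alpha\Z_2^{n_c}y_k)-g_k .
\]
The vector $\Delta_k$ does not depend on $\theta_k$, and $\theta_k(g_{k+1}-g_k)=\theta_k\Delta_k$. Hence, by \eqref{eq.alg},
\begin{equation}\label{eq.v}
v_{k+1}=(I-\theta_kP_3)v_k+r\tilde h_k-\theta_k(P_3\tilde h_k+P_4\Delta_k).
\end{equation}
Applying \eqref{eq.filter} to $\Gamma_3^{-1}v_k$ and using $r\le p\gamma_3$, we get
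\[
\sY\le C\chi^{-2}\sH+C\gamma_3^{-2}\cS[\|P_4\Delta\|^2]+\cI .
\]
Under (B), $P_4=0$ and we are done. Under (A), we use $\|P_4\Delta_k\|\le2(\|P_1x_k\|+\alpha\|\tilde y_k\|+\alpha\|\bar g_k\|)$. The first assertion and Lemma~\ref{lem.opt} give
\[
\gamma_3^{-2}\cS[\|P_4\Delta\|^2]\le\frac{C\alpha^2}{(p\chi\gamma_3)^2}(\sY+\sH)+\cI\le Cc^2(\sY+\sH)+\cI .
\]
For small $c$, the term in $\sY$ is absorbed by the left-hand side.
\end{proof}

Under (B), these bounds are too weak to control $\sJ$ by the Cauchy--Schwarz inequality. We use instead the primal--dual form of gradient tracking \cite{NOS,ARYS}. With random communication, this form holds up to a martingale difference, whose size is governed by $\nu$.

\begin{lemma}\label{lem.net}
Suppose Assumption~\ref{as.main} and either (A) or (B) hold. Then $\sJ+3\rho\sX+15\sV\le Cc\,\sH+\cI$.
\end{lemma}

\begin{proof}
Under (A), Lemma~\ref{lem.cons} gives $\sX\le Cc^2\sH+\cI$. Since $\|\tilde w_{k+1}\|^2\le(1-r)\|\tilde w_k\|^2+r\|\tilde x_k\|^2$, we have $\sV\le\sX$. Finally, $\sJ\le c\sH+\sX/c$, and the claim follows.

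Now assume (B), so that $P_2=\iota P_1$ with $\iota\in\{0,1\}$. On $\mathcal C^\perp$, define $K=p^2P_1P_3$, $M=K^{-1}$ and $\|u\|_M^2=\ip u{Mu}$. The operator $K$ is symmetric, and $p^2\gamma_1\gamma_3I\preceq K\preceq I$. Let
\[
\Lambda=1+\frac\nu p+\frac r{p^2\gamma_1\gamma_3},\qquad s_k=\alpha\|\tilde y_k\|+\alpha\|h_k\|+p\|P_1x_k\| .
\]
Then $r\|M\|\le\Lambda$. By \eqref{eq.B}, Lemma~\ref{lem.cons} and $\gamma_3\le\gamma_1$,
\begin{equation}\label{eq.small}
\alpha\Lambda\le3c,\qquad \cS[s^2]\le C\alpha^2\sH+\cI,\qquad \rho\sX\le Cc^2\sH+\cI .
\end{equation}
The dual variable is $u_k=\alpha v_k-pP_3\tilde x_k$. By \eqref{eq.alg} and \eqref{eq.v},
\begin{equation}\label{eq.u}
u_{k+1}=u_k+K\tilde x_k+a_k+\xi_k,
\end{equation}
where
\[
a_k=\alpha r\tilde h_k-\iota\alpha K\tilde y_k,\qquad
\xi_k=(\theta_k-p)P_3\big[pP_1(\tilde x_k-\iota\alpha\tilde y_k)-\alpha\tilde y_k\big].
\]
Note that $\E_k\xi_k=0$. Since $P_1$ and $P_3$ commute, we have $P_3^2\preceq P_1P_3\preceq P_1^2$ and $P_3MP_3\preceq\nu p^{-2}I$. It follows that
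\begin{equation}\label{eq.sizes}
\|u_k\|,\ \|a_k\|,\ \|K\tilde x_k\|_M\le s_k,\qquad
\|rMu_k\|,\ \|Ma_k\|\le\Lambda s_k,\qquad
\E_k\|\xi_k\|_M^2\le4\Lambda s_k^2 .
\end{equation}

\emph{Bound on $\sJ$.} From \eqref{eq.u} and \eqref{eq.sizes},
\[
\E_k\|u_{k+1}\|_M^2\le\|u_k\|_M^2+2\ip{u_k}{\tilde x_k}+C\Lambda s_k^2 .
\]
Next, $\|I-\theta_kP_1\|\le1$ and $\E[(I-\theta_kP_1)(I-\iota\theta_kP_1)]=I-pP_1((1+\iota)I-\iota P_1)$. Hence
\begin{align*}
\E_k\|\tilde x_{k+1}\|^2&\le\|\tilde x_k\|^2-2\alpha\ip{\tilde y_k}{\tilde x_k}+4\alpha p\|P_1x_k\|\|\tilde y_k\|+\alpha^2\|\tilde y_k\|^2\\
&\le\|\tilde x_k\|^2-2\alpha\ip{h_k}{\tilde x_k}-2\ip{u_k}{\tilde x_k}+2s_k^2,
\end{align*}
where the second step uses $\alpha\tilde y_k=\alpha\tilde h_k+u_k+pP_3\tilde x_k$ and $P_3\succeq0$. When the two estimates are added, the terms $\ip{u_k}{\tilde x_k}$ cancel. Put $\mathsf R=q^N\E\|u_N\|_M^2$. Using \eqref{eq.tele}, $\sigma\|u_k\|_M^2\le\Lambda s_k^2$ and \eqref{eq.small}, we obtain
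\begin{equation}\label{eq.J}
\sJ+\frac{\mathsf R}{2\alpha}\le\frac\mu{16}\sX+\frac{C\Lambda}\alpha\cS[s^2]+\cI\le Cc\,\sH+\cI .
\end{equation}

\emph{Bound on $\sV$.} Let $b_k=\tilde w_k-rMu_k$. By \eqref{eq.u}, the term $r\tilde x_k$ cancels in its recursion:
\[
b_{k+1}=(1-r)b_k-r(rMu_k+Ma_k)-rM\xi_k .
\]
By convexity of the squared norm and \eqref{eq.sizes},
\[
\E_k\|b_{k+1}\|^2\le(1-r)\|b_k\|^2+4r\Lambda^2s_k^2+r^2\|M\|\,\E_k\|\xi_k\|_M^2\le(1-r)\|b_k\|^2+8r\Lambda^2s_k^2 .
\]
Thus $\cT[\|b\|^2]\le8\Lambda^2\cS[s^2]+\cI$. Directly from the definition of $\cT$, we also have $\cT[\|rMu\|^2]\le\Lambda^2\cS[s^2]+\Lambda\mathsf R$. Therefore
\[
\sV\le18\Lambda^2\cS[s^2]+2\Lambda\mathsf R+\cI\le Cc^2\sH+\frac{6c}\alpha\mathsf R+\cI .
\]
Add $15$ times this inequality to \eqref{eq.J}. The terms in $\mathsf R$ can be dropped because $90c\le1/2$. The bound on $\rho\sX$ in \eqref{eq.small} completes the proof.
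\end{proof}

We can now state the main result, in the original scaling.

\begin{theorem}\label{th.main}
There are absolute constants $c,C>0$ with the following property. Suppose Assumption~\ref{as.main} holds, $0<p\le1$ and $n_c\ge1$. If (A) or (B) holds, then the iterates of \eqref{eq.alg} satisfy
\[
\cE_k\le(\alpha\mu)^{-C}\Big(1-\frac{\alpha\mu}8\Big)^k\cE_0\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Choose $c$ so small that $Cc\le1/64$ in Lemma~\ref{lem.net}. Lemma~\ref{lem.opt} then gives $\sF+\sH\le\cI$, and Lemma~\ref{lem.cons} gives $\sX+\sY\le\cI$. Since $\|\bar x_k\|^2\le2\|e_k\|^2+4\Phi(\bar w_k)/\mu$, it follows that $\sum_{k<N}q^{k+1}\cE_k\le\cI$. The right-hand side does not depend on $N$, and the result follows.
\end{proof}

For comparison, consider the three methods of \cite{BBG} with $p\le1/2$. The step sizes allowed there have order $\frac pL\min\{\gamma_1^2,\gamma_1/\sqrt\kappa\}$, and the contraction factor proved there is at least $1-\alpha\mu$. Condition (A) allows order $p\chi\gamma_1/L$, which extends the form found for $p=1$ in \cite{KLS}. Condition (B) is the main improvement, since it allows $\alpha L$ to be much larger than $p$.

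\subsection{Computation and Communication Complexity}

We now choose the parameters. We may assume $\W\succeq0$, because replacing $\W$ by $(I_n+\W)/2$ at worst halves the spectral gap. Recall $\omega$ from \eqref{eq.omega}.

\begin{corollary}\label{col.complexity}
Suppose Assumption~\ref{as.main} holds and $\W\succeq0$. Run damped \RGTA{} with
\[
\alpha=\frac c{3L},\qquad p=\nu=\min\{1,\omega^{1/3}\},\qquad n_c=\lceil\omega^{1/2}\rceil .
\]
Then, for $0<\epsilon\le\cE_0/2$, the number of computation steps and the expected number of communication steps needed to reach $\cE_k\le\epsilon$ are, respectively,
\[
O\Big(\kappa\log\frac{\kappa\cE_0}\epsilon\Big)\qquad\text{and}\qquad
O\Big(\kappa\big(\omega^{1/3}+\omega^{1/2}\big)\log\frac{\kappa\cE_0}\epsilon\Big).
\]
\end{corollary}

\begin{proof}
We verify (B). If $\omega\le1$, then $n_c=1$, $P_3=\nu P_1$, $\gamma_1=\gamma$ and $\gamma_3=\nu\gamma$. After multiplication by $L$, the four entries of the minimum in \eqref{eq.B} equal $1$, $1$, $1$ and $\omega^{-1/3}/\gamma\ge1$.

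If $\omega>1$, then $p=\nu=1$ and $P_3=P_1$. Let $t=\sqrt{\rho/L}\le\sqrt2$. Since $n_c\gamma\ge t$, we have $\gamma_1=\gamma_3\ge1-e^{-t}\ge t/2$. The four entries are now at least $1$, $1$, $1/2$ and $1/(2t)\ge1/3$.

In both cases Theorem~\ref{th.main} applies, and $pn_c\le\omega^{1/3}+2\omega^{1/2}$.
\end{proof}

\subsubsection*{Computation Complexity}
The number of computation steps per digit is $O(\kappa)$ for every network and every $\ell$. This is the order of centralized gradient descent, so the savings in communication cost only a constant factor in computation.

\subsubsection*{Expected Communication Complexity}
For convex local functions and $\kappa\gamma^2\ge1$, the corollary prescribes $n_c=1$ and $p=(\kappa\gamma^2)^{-1/3}$. The cost per digit is then $O((\kappa/\gamma)^{2/3})$. For $\kappa\gamma^2<1$, it is $O(\sqrt\kappa/\gamma)$. With nonconvex local functions, the cost is still $o(\kappa)$ whenever $\ell+\mu=o(L\gamma^2)$. For $\ell=L$, it is $O(\kappa/\gamma)$. By condition (A), all three methods of \cite{BBG} attain this last bound for every $p$, provided that $\W\succeq0$ and $n_c=1$.

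\section{Lower Bounds}\label{sec.lower}

This section shows that Corollary~\ref{col.complexity} cannot be improved by better tuning, and that it fails for periodic communication. The auxiliary symbols of the previous proofs are no longer in use.

Fix $L$, $\mu$ and $\ell$. We say that a choice of parameters \emph{has rate} $\sigma\in(0,1)$ if $\cE_k=O((1-\sigma)^{2k})$ for every problem satisfying Assumption~\ref{as.main} and every $x_0$. The hidden constant may depend on both. The costs per digit are then proportional to $1/\sigma$ and $pn_c/\sigma$. When all nodes share one function and one starting point, \eqref{eq.alg} is gradient descent. The functions $\frac\mu2x^2$ and $\frac L2x^2$ therefore show that
\begin{equation}\label{eq.gd}
\sigma\le\alpha\mu\qquad\text{and}\qquad\alpha L<2 .
\end{equation}

We begin with the obstruction behind the exponent $2/3$. It comes from the variance of the coins, and it shows that damping is necessary.

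\begin{lemma}\label{lem.noise}
Let $\kappa\ge2$ and $\W_4=I_n$. Suppose that $\psi\in\{-1,1\}^n$ has zero sum and that $\W_j^{n_c}\psi=(1-t_j)\psi$, with $t_j\in[0,1]$, for $j=1,2,3$. If the parameters have some rate $\sigma$, then $\alpha Lt_1t_3\le C_0\,p$ for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Put $a=\alpha L<2$ and $K=a/p$. We may assume that $\varepsilon=1/(Kt_1t_3)$ is finite and at most $1/4$, so that $K\ge4$ and $p\le1/2$. We show that $\varepsilon$ cannot be arbitrarily small.

Take $d=1$ and $x_0=0$. Let $f_i(x)=\frac L2x^2$ where $\psi_i=1$, and $f_i(x)=x$ where $\psi_i=-1$. These functions are convex, and their average is $(L/2)$-strongly convex. The iterates are constant on each of the two groups. Let $x_+,x_-$ be the values of $x_k$ on the groups, and let $u,v$ be the values of $y_k$. Set
\[
z=\frac{u-v}2,\qquad D=\frac{Lt_1(x_+-x_-)}2,\qquad G=D+(t_3-at_2)z .
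\]
Then $(u_0,v_0,D_0)=(0,1,0)$, and one iteration maps $(u,v,D)$ to
\[
u'=(1-a)u-\theta G,\qquad v'=v+\theta t_3z,\qquad D'=(1-\theta t_1)D-at_1(1-\theta t_2)z .
\]
In this proof only, write $\ip uv=\sum_{k\ge0}\E[u_kv_k]$ for sequences, and let $\|\cdot\|$ be the associated norm. All these series converge, because the parameters have a rate. We sum the expected increments of $u^2$, $D^2$, $vD$, $uv$ and $v^2$ over all $k$. This gives, in that order,
\begin{align}
\|G\|^2&=K(2-a)\|u\|^2+2(1-a)\ip uG,\label{eq.n1}\\
2\vartheta_1\ip Dz&=at_1\vartheta_2\|z\|^2-(2-t_1)\|D\|^2/K,\label{eq.n2}\\
K(1-pt_2)\ip vz&=-\ip vD+\tfrac{t_3}{t_1}(1-t_1)\ip Dz-at_3(1-t_2)\|z\|^2,\label{eq.n3}\\
K\ip uv&=-\ip vG+t_3\ip z{(1-a)u-G},\label{eq.n4}\\
-1&=2pt_3\ip vz+pt_3^2\|z\|^2,\label{eq.n5}
\end{align}
where $\vartheta_j=1-p+p(1-t_j)(1-t_2)\in[1/2,1]$.

Let $R^2=\|u\|^2+\|v\|^2\ge1$. Since $|G-D|\le2|z|$, identity \eqref{eq.n1} gives $\|G\|^2+\|D\|^2\le CKR^2$. Identity \eqref{eq.n2} then gives $|\ip Dz|+|\ip Gz|\le CR^2$. Because $1/K\le1/(Kt_1)=\varepsilon t_3$, identities \eqref{eq.n3} and \eqref{eq.n4} yield
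\[
|\ip vz|+|\ip uv|\le C\big(\sqrt{\varepsilon t_3}\,\|v\|R+\varepsilon t_3R^2\big).
\]
Now $\|v\|^2=\ip uv-2\ip vz$. It follows that $\|v\|^2\le C\varepsilon t_3R^2$, and hence $|\ip vz|\le C\varepsilon t_3R^2$. By \eqref{eq.n5}, $\|z\|^2\le2|\ip vz|/t_3\le C\varepsilon R^2$. Since $u=v+2z$, we conclude that $R^2\le C\varepsilon R^2$. Thus $\varepsilon\ge1/C$.
\end{proof}

The remaining examples are scalar quadratics $f_i(x)=\frac{\eta_i}2x^2+b_ix$ with $\sum_ib_i=0$. For these, $x^*=0$ and the state $(x_k,\tilde y_k)$ evolves by independent random linear maps. Every initial state can be obtained by a choice of $x_0$ and the $b_i$. A rate $\sigma$ therefore requires all eigenvalues of the expected map to have modulus at most $1-\sigma$.

\begin{theorem}\label{th.lower}
Let $\kappa\ge6$, $\ell\in[0,L]$ and $\gamma\in(0,1]$. There is a mixing matrix $\W\succeq0$ with spectral gap $\gamma$ for which the following holds. Let $\W_j=(1-\nu_j)I_n+\nu_j\W$ with arbitrary $\nu_1,\dots,\nu_4\in[0,1]$, and let $\alpha$, $p$ and $n_c$ be arbitrary. If these parameters have rate $\sigma$, then
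\[
\frac1\sigma\ge\frac\kappa2\qquad\text{and}\qquad\frac{pn_c}\sigma\ge\frac\ell{16\mu\gamma}.
\]
If moreover $\W_4=I_n$, then, for an absolute constant $c'>0$,
\begin{equation}\label{eq.lower}
\frac{pn_c}\sigma\ge c'\kappa\big(\omega^{1/3}+\omega^{1/2}\big).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq.gd}. Let $\ell'=\ell/6$ and $m=\lfloor L/(\mu+\ell')\rfloor\ge3$. Arrange $n=2m$ nodes in $m$ pairs, and set
\[
\W=\big((1-\gamma)I_m+\gamma J_m\big)\otimes J_2 .
\]
Call a vector \emph{slow} if it is constant on each pair and has zero sum. On slow vectors, $P_j$ acts as the scalar $s_j=1-(1-\nu_j\gamma)^{n_c}\le n_c\nu_j\gamma$.

Consider the \emph{indefinite problem}, which has curvature $\eta=m\mu+(m-1)\ell'$ on the first pair and $-\ell'$ on all other pairs. The average curvature is $\mu$, and $L/2\le\eta\le L$. Hence Assumption~\ref{as.main} holds.

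\emph{Arbitrary $\W_4$.} In the indefinite problem, let $x_0$ and $y_0$ be multiples of the slow vector that equals $1$ on the second pair, $-1$ on the third, and $0$ elsewhere. This two-dimensional set of states is invariant. With $w_j=1-\theta_ks_j$, the determinant of one iteration on it is
\[
w_1w_3+\alpha\ell'w_2w_4\ge(1+\alpha\ell')(1-\gamma)^{2n_c\theta_k}.
\]
The determinant of a $2\times2$ matrix is at most half of its squared Frobenius norm. By independence, mean-square convergence forces the expected determinant of one iteration to be less than one. Thus $(1+\alpha\ell')(1-2pn_c\gamma)<1$. As $\alpha\ell'\le1/3$, this gives $pn_c\gamma\ge3\alpha\ell'/8$. The second inequality now follows from $\sigma\le\alpha\mu$.

\emph{The case $\W_4=I_n$.} Write $N=pn_c/\sigma$ and $K=\alpha L/p$. By \eqref{eq.gd},
\begin{equation}\label{eq.N1}
N\ge n_c\kappa/K .
\end{equation}
Since $\omega^{1/3}+\omega^{1/2}\le3/\gamma$, we may assume that $N\le\kappa/(96\gamma)$. Then \eqref{eq.N1} gives $pn_c\gamma\le\alpha L/96$. With $S=ps_1$, $T=ps_3$ and $\alpha'=\alpha(1-ps_2)$, it follows that $S+T\le\alpha L/48$ and $\alpha'\ge\alpha/2$. We claim that
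\begin{equation}\label{eq.ST}
\sigma\alpha L\rho/\mu\le96\,ST .
\end{equation}

Suppose first that $\ell\le\mu$, and take $\eta_i=L$ for all $i$. Along a slow vector, the eigenvalues of the expected map are $1-\zeta$, where $(S-\zeta)(T-\zeta)=\alpha'L\zeta$. This equation has a root in $[0,\min\{S,T\}]$, and that root is at most $ST/(\alpha'L)$. Hence $\sigma\alpha L\le2ST$, which implies \eqref{eq.ST}.

Suppose next that $\ell>\mu$, and take the indefinite problem. Consider the vectors that take one value on the first pair and one value elsewhere. This plane has an orthonormal basis consisting of $1_n$ and a slow vector. In this basis the Hessian is $\left(\begin{smallmatrix}\mu&\delta\\ \delta&\eta'\end{smallmatrix}\right)$, with $\mu\eta'-\delta^2=-\eta\ell'$. The expected map is
\begin{gather*}
\bar x'=\bar x-\alpha(\mu\bar x+\delta\tilde x),\qquad \tilde x'=(1-S)\tilde x-\alpha'\tilde y,\\
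\tilde y'=(1-T)\tilde y+\delta(\bar x'-\bar x)+\eta'(\tilde x'-\tilde x).
\end{gather*}
Its eigenvalues are $1+\zeta$, where $\zeta$ is a root of the monic cubic
\[
(\zeta+\alpha\mu)\big[(\zeta+S)(\zeta+T)+\alpha'\eta'\zeta\big]-\alpha\alpha'\delta^2\zeta .
\]
All roots have negative real part, so all coefficients are positive. For the coefficient of $\zeta$, this gives
\[
\frac{\alpha^2L\ell}{24}\le\alpha\alpha'\eta\ell'<ST+\alpha\mu(S+T)\le ST+\frac{\alpha^2L\ell}{48}.
\]
Thus $\alpha^2L\ell\le48\,ST$. Since $\sigma\le\alpha\mu$ and $\rho\le2\ell$, we obtain \eqref{eq.ST} again.

Because $ST\le p^2n_c^2\gamma^2\nu_1\nu_3$, inequality \eqref{eq.ST} shows that $\nu_1\nu_3>0$ and
\begin{equation}\label{eq.N2}
N\ge\frac{K\kappa\omega}{96\,n_c\nu_1\nu_3}.
\end{equation}
The vector $\psi=1_m\otimes(1,-1)^T$ satisfies $\W\psi=0$. Lemma~\ref{lem.noise} applies with $t_j=1-(1-\nu_j)^{n_c}\ge\nu_j$, and gives $K\nu_1\nu_3\le C_0$. Multiplying \eqref{eq.N2} by \eqref{eq.N1}, and by the square of \eqref{eq.N1}, we find
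\[
N^2\ge\frac{\kappa^2\omega}{96}\qquad\text{and}\qquad N^3\ge\frac{n_c\kappa^3\omega}{96K\nu_1\nu_3}\ge\frac{\kappa^3\omega}{96\,C_0}.
\]
This proves \eqref{eq.lower}.
\end{proof}

For $\ell\le\mu$, the proof of \eqref{eq.lower} uses only an eigenvector of $\W$ with eigenvalue $1-\gamma$ and a sign vector in its kernel. It therefore also applies to the lazy random walk on any connected regular bipartite graph, such as an even ring.

Finally, we replace the coins by a periodic schedule, as in \cite{BBGdet}.

\begin{theorem}\label{th.periodic}
Let $\kappa\ge44$ and $\W_4=I_n$, and let $\W_1,\W_2,\W_3$ be commuting communication matrices on any network. In \eqref{eq.alg}, let $\theta_k=1$ if $\tau$ divides $k$, and $\theta_k=0$ otherwise. For all $\alpha>0$ and all integers $\tau,n_c\ge1$, there are $\mu$-strongly convex quadratics $f_i$ with $L$-Lipschitz gradients and a starting point such that
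\[
\limsup_{j\to\infty}\cE_{j\tau}^{1/(2j)}\ge1-\frac{44+2\log\kappa}\kappa .
\]
\end{theorem}

\begin{proof}
If $\alpha L\ge2$, gradient descent on $\frac L2x^2$ does not contract. If $\alpha L<2$ and $\alpha L\tau\le2\log\kappa$, gradient descent on $\frac\mu2x^2$ has the factor $(1-\alpha\mu)^\tau\ge1-2(\log\kappa)/\kappa$ per period.

In the remaining case, take $\eta_i=\eta=L/2$ for all $i$. Choose a common eigenvector of the three matrices with zero sum, and let $s_j\in[0,2]$ be the corresponding eigenvalue of $P_j$. Along this vector, use the coordinates $y$ and $v=y-\eta x$. A local update multiplies $y$ by $1-\alpha\eta$ and leaves $v$ unchanged. One period therefore acts on $(y,v)$ by
\[
A=\begin{pmatrix}qb&qs_1\\-s_3&1\end{pmatrix},\qquad q=(1-\alpha\eta)^{\tau-1},\qquad b=1-s_1-s_3-\alpha\eta(1-s_2).
\]
Here $|b|\le4$ and $q\le e^{1-\alpha L\tau/2}\le e/\kappa\le1/8$. The matrix $I-A$ has trace at least $1/2$ and determinant $qs_1s_3\in[0,4q]$. One of its eigenvalues has modulus at least $1/4$, so the other has modulus at most $16q\le44/\kappa$. Hence $A$ has an eigenvalue of modulus at least $1-44/\kappa$.
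\end{proof}

On a fixed network with convex local functions, the same update rule thus needs $O(\kappa^{2/3})$ communication steps per digit with random skipping, and $\Omega(\kappa/\log\kappa)$ with periodic skipping.

\section{Conclusions}\label{sec.conc}

We have determined the worst-case complexity of randomized gradient tracking when the gradient difference is not mixed and the communication matrices are convex combinations of the identity and a mixing matrix. Per digit of accuracy, it is $\Theta(\kappa)$ computation steps and $\Theta(\kappa(\omega^{1/3}+\omega^{1/2}))$ expected communication steps. One choice of parameters attains both. Skipping communication gives a polynomial gain for convex and mildly nonconvex local functions, and this gain requires both random skipping and damping.

Two questions remain open. First, Lemma~\ref{lem.noise} concerns mean-square convergence, so it does not exclude better rates for first moments or almost surely. Second, for $\ell\ll L$ we do not know whether a choice $\W_4\ne I_n$ can improve on the exponent $2/3$.

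\end{document}
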